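\documentclass[11pt,a4paper]{article}

\usepackage[margin=2.7cm]{geometry}
\usepackage[format=hang]{caption}
\usepackage{amsmath,amsthm,amssymb,booktabs,titlesec}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\titleformat{\section}{\normalfont\large\sc\centering}{\thesection}{1em}{}
\numberwithin{equation}{section}

\def\cP{\mathcal P}
\def\cM{\mathcal M}
\def\cC{\mathcal C}
\def\FF{\mathbb F}
\def\E{{\rm E}}

\begin{document}

\begin{center}
{\Large\bf Counting the rival counts: \\[0.2em]
How many death tolls can one table support?}\\[0.8em]
{\small\sc Claude. Autonomous unpublished manuscript}
\end{center}

\begin{quote}\small
{\sc Abstract.}
When a population size is estimated from $k$ incomplete lists, a poorly
fitting log-linear model can be repaired by giving free multiplicative
`pushes' to some cells. Suppose that at most $s$ cells are pushed, that we do
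not know which, and that the unobserved cell is not among them. How many
population sizes can then go with the same means for the observed cells?
For any hierarchical model whose highest terms involve $d$ lists, with
$1\le d<k$, put $D=2^{k-d}-1$. I show that the largest possible number is one
for $s<D/2$, is infinite for $s\ge D$, and for every $s<D$ lies between
$\lfloor D/(D-s)\rfloor$ and $D/(D-s)+C_d$. The constant $C_d$ is large, but
depends on neither $k$ nor $s$. The upper bound is stable under noise, and
controls the size of a confidence set with finite-sample coverage.
For $s<D$ and Poisson tables with all means between $m$ and $2m$, $m$ large,
the minimax expected size of a confidence set is $\sqrt m\,D/(D-s)$, up to a
factor polynomial in $k$ when $d$ and the level are fixed.
For the three Guatemala lists, the two-push model giving 127,000 killed fits
the observed cells exactly as well as two others, giving 82,000 and 195,000.
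\end{quote}

\section{Were 82,000 killed, or 127,000, or 195,000?}
\label{sec:intro}

Three organisations, REMHI, CEH and CIIDH, have documented
$R=\hbox{47,803}$ killings in Guatemala during 1978--1995. With one binary
index per list, the counts analysed by Hjort (2026) are
\begin{gather*}
N_{100}=\hbox{15,955},\quad N_{010}=\hbox{19,663},\quad N_{001}=\hbox{6,317},\\
N_{110}=\hbox{3,943},\quad N_{101}=634,\quad N_{011}=898,\quad N_{111}=393.
\end{gather*}
The target is $N=R+N_{000}$. Independence between the lists fits badly,
so Hjort multiplies the probabilities of two cells by free push factors.
Having compared the possible placements he selects cells 001 and 111, and finds
$\widehat N=\hbox{127,314}$, with 95 percent interval
$[\hbox{124,341},\hbox{130,415}]$.

Write $\nu_x$ for the mean of $N_x$. The selected model places just one
restriction on the seven observed cells, namely
\begin{equation}
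\nu_{010}\,\nu_{101}=\nu_{011}\,\nu_{100}.
\label{eq:circuit}
\end{equation}
The same is true if we push any other two of the cells 001, 110, 111.
These three models have identical fitted values in the observed cells,
for these data and for all other data. Table~\ref{tab:three} shows
how far apart they are on the number killed.

\begin{table}[!ht]\centering
\caption{Three models with two pushes each, fitted by the likelihood
conditional on $R$. In all of them, cells 010, 011, 100, 101 have fitted values
19,713.1, 847.9, 15,904.9, 684.1, and the other observed cells are fitted
exactly. The middle row is Hjort's model. Standard errors are by the delta
method, within each model.}
\label{tab:three}
\small
\begin{tabular}{lccrrc}
\toprule
pushed cells & push factors & formula for $\nu_{000}$
  & $\widehat N$ & s.e. & Pearson \\
\midrule
001, 110 & 4.28, 0.43 & $\nu_{010}\nu_{101}/\nu_{111}$ & 82,118 & 1,960 & 6.91\\
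001, 111 & 1.85, 2.32 & $\nu_{010}\nu_{100}/\nu_{110}$ & 127,320 & 1,550 & 6.91\\
110, 111 & 1.85, 4.28 & $\nu_{010}\nu_{001}/\nu_{011}$ & 194,669 & 4,270 & 6.91\\
\bottomrule
\end{tabular}
\end{table}

Thus the assumption `independence, except in two observed cells' gives neither
one answer nor a continuum of answers here. It gives a short list. With more
lists there are enormously many ways of placing the pushes, and one might fear
that the number of answers explodes. The main result below is that it does not.
For every hierarchical log-linear model, the worst-case number of answers is
given by a simple fraction, up to an additive constant free of the number of
lists. The same fraction governs the size of valid confidence sets.

Log-linear models for incomplete lists go back to Fienberg (1972).
That equal fits may hide different population sizes is stressed by Link (2003)
and by Aleshin-Guendel et al.~(2024). Sun et al.~(2022) obtain partial
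identification by bounding the strength of the dependence; here the strength
is unrestricted and the number of affected cells is bounded.
For outlying cells in complete tables, see Rapallo (2012).

The closest mathematical results concern list decoding, where one counts the
polynomials of degree $d$ on the binary cube that agree with a given function
outside a fraction $2^{-d}-\varepsilon$ of the points; see Gopalan et al.~(2008)
for the binary field. For real values, Amireddy et al.~(2024a,b) bound this
number by a polynomial in $1/\varepsilon$ when $d=1$, and by
$\exp\{O_d(1/\varepsilon)^{O(d)}\}$ in general. They also point out that it can
be of order $\varepsilon^{-2}$ already for $d=1$. Our concern is with the values
these polynomials take at one point, the null cell. Theorem~\ref{thm:main}
shows that there are at most $2^{-d}/\varepsilon+C_d$ of them, which is sharp
apart from the additive constant, and cannot be reached by counting
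polynomials. It also allows the agreement to be approximate, as it must be
for data.

\section{Theory for tables with pushes in unknown cells}
\label{sec:theory}

There are $k$ lists and cells $x\in\{0,1\}^k$, with counts $N_x$ and means
$\nu_x>0$. The null count $N_0$ is unobserved, the others sum to $R$, and
$N=R+N_0$. The counts are either multinomial with fixed $N$, or independent
Poisson.

Write $x_T=\prod_{i\in T}x_i$, and let $\cP_d$ be the real span of the $x_T$
with $|T|\le d$. A hierarchical model $\cM$ is the span of the $x_T$ for $T$ in
a family closed under taking subsets. Let $d$ be the largest $|T|$ in this
family, and assume $1\le d\le k-1$. List independence is $\cM=\cP_1$.
The class $\Theta(s)$ consists of the tables
\begin{equation}
\log\nu_x=P(x)+\log\gamma_x,
\label{eq:push}
\end{equation}
where the baseline $P$ is in $\cM$, $\gamma_0=1$, and $\gamma_x\ne1$ for at
most $s$ cells. Normalising constants are absorbed in the intercept
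$P(0)=\log\nu_0$.

Two tables are {\it rivals} if their means agree in all observed cells.
The observed counts then have the same distribution under Poisson sampling,
and the same distribution given $R$ under multinomial sampling.
Let $L(s)$ be the supremum of the number of different values of $\nu_0$, and
hence of the expected population size, among mutual rivals in $\Theta(s)$.
Throughout,
$$
W=2^{k-d},\qquad D=W-1,\qquad t=D-s .
$$

We also need an approximate notion. Let $f$ be a real function on the observed
cells, such as the log-counts, and let $\eta\ge0$. Say that $P$ {\it fits} the
cell $x\ne0$ if $|P(x)-f(x)|\le\eta$. Call $P\in\cP_d$ an
{\it $(s,\eta)$-explanation} of $f$ if it fits all but at most $s$ of the
observed cells.

\begin{theorem}\label{thm:main}
There is a constant $C_d$, depending only on $d$, such that the following holds
for every $k$ and every hierarchical model of order $d$, with $1\le d\le k-1$.
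\begin{itemize}
\item[\rm(i)] $L(s)=1$ if and only if $s<D/2$, and $L(s)=\infty$ if $s\ge D$.
\item[\rm(ii)] For $0\le s<D$,
$$
\Bigl\lfloor\frac{D}{D-s}\Bigr\rfloor\le L(s)\le\frac{D}{D-s}+C_d .
$$
\item[\rm(iii)] Let $0\le s<D$ and $\eta\ge0$, and let $f$ be arbitrary.
A family of $(s,\eta)$-explanations of $f$ whose intercepts are pairwise more
than $C_dk^d\eta$ apart has at most $D/(D-s)+C_d$ members.
\end{itemize}
\end{theorem}

For three independent lists $D=3$. One push never produces ambiguity, two pushes
can produce the $3/(3-2)$ answers of Table~\ref{tab:three}, and three pushes can
leave the null cell completely free.

The substance of the theorem is (iii), proved in Section~\ref{sec:proof}.
The upper bound in (ii) is its special case $\eta=0$, and the remaining claims
can be settled now. First recall the standard fact that
\begin{equation}
\hbox{a nonzero $G\in\cP_d$ is nonzero in at least a fraction $2^{-d}$
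of the cells.}
\label{eq:weight}
\end{equation}
Indeed, take a monomial $x_T$ of highest degree in $G$. On each of the
$2^{k-|T|}$ subcubes obtained by fixing the coordinates outside $T$, the
alternating sum of $G$ equals the coefficient of $x_T$. If $2s<D$, the baselines
of two rivals differ in at most $2s+1<W$ cells, so they coincide.

For the lower bounds, choose $x_T\in\cM$ with $|T|=d$. Then
$G=\prod_{i\in T}(1-x_i)$ belongs to $\cM$, and is the indicator of a set $B$
consisting of the null cell and $D$ others. For $s<D$ put
$\ell=\lfloor D/t\rfloor$, choose disjoint subsets $A_1,\ldots,A_\ell$ of
$B\setminus\{0\}$ with $t$ cells each, and choose different numbers
$b_1,\ldots,b_\ell$. For any $P_0\in\cM$, let the observed log-means be
\begin{equation}
f=P_0+b_j\hbox{ on }A_j,\qquad f=P_0\hbox{ elsewhere.}
\label{eq:pencil}
\end{equation}
The baseline $P_0+b_jG$ equals $f$ outside $B$ and on $A_j$, so it needs at most
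$D-t=s$ pushes. This gives $L(s)\ge\ell$, and $\ell\ge2$ when $s\ge D/2$.
For $s\ge D$, every $P_0+bG$ explains $f=P_0$, and every value of $\nu_0$ is
possible.

\section{Why there are so few rivals}
\label{sec:proof}

The plan is to show that, apart from a bounded number of exceptions, the
explanations lie close to straight lines in $\cP_d$, like the line $P_0+bG$
above. These lines are forced to pass through a common point, and then the
explanations can be counted.

In this section `bounded' means bounded in terms of $d$ alone, and $C$ denotes
such a bound, which may change from line to line. We use the following fact
from linear algebra several times.

\begin{itemize}
\item[(F)] Consider polynomials in $\cP_d$ involving a bounded number of given
coordinates. If those vanishing on a given set of cells form the subspace
$\mathcal V$, then those of absolute value at most $\xi$ on that set are
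uniformly within $C\xi$ of $\mathcal V$.
\end{itemize}
This is the equivalence of norms on the quotient by $\mathcal V$. The constant
is bounded because there are only finitely many configurations, up to
renumbering of the coordinates.

Two published results are needed. The first is that a nonzero polynomial of
degree at most $e\le k$ on $\FF_2^k$ is nonzero in at least $2^{k-e}$ points,
with equality only for indicators of affine subspaces (MacWilliams and Sloane,
1977, Ch.~13). The second is the polynomial Littlewood--Offord inequality (Meka
et al., 2016), in the following form.

\begin{itemize}
\item[(LO)] Let $H$ be a real multilinear polynomial of degree $e\ge1$ in
independent fair 0--1 variables, and let $\zeta\ge0$. Suppose that $r$ of its
monomials of degree $e$, on pairwise disjoint sets of variables, have
coefficients exceeding $2\zeta$ in absolute value. Then
$\Pr(|H|\le\zeta)\le\rho_e(r)$, where $\rho_e(r)$ depends only on $e$ and $r$,
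and tends to zero as $r\to\infty$.
\end{itemize}

Call $G\in\cP_d$ {\it minimal} if $G(0)=1$ and its support has exactly $W$
cells.

\begin{lemma}\label{lem:minimal}
Let $G,G',G''$ be minimal, with supports $B,B',B''$.
\begin{itemize}
\item[\rm(a)] $G=\pm1$ on $B$, and $B$ is a linear subspace of $\FF_2^k$.
\item[\rm(b)] $|B\cap B'|\ge2^{-d}W$. If $G\ne G'$, then $B\ne B'$ and
$|B\cap B'|\le W/2$.
\item[\rm(c)] Every member of $\cP_d$ supported in $B\cup B'$ is a linear
combination of $G$ and $G'$.
\item[\rm(d)] If $G,G',G''$ are all different, they are linearly independent.
\end{itemize}
\end{lemma}

\begin{proof}
Equality in the argument for (\ref{eq:weight}) requires $|T|=d$ and exactly one
nonzero value on each subcube, equal up to sign to the coefficient of $x_T$.
As $G(0)=1$, these values are $\pm1$. Hence $G$ has integer coefficients, and
modulo 2 it is a polynomial of degree at most $d$ with support $B$. So $B$ is an
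affine subspace containing $0$, which proves (a).

If $H\in\cP_d$ is supported in $B$, then $H-H(0)G$ has fewer than $W$ nonzero
values, and vanishes. This gives (c) when $G=G'$, and shows that $B$ determines
$G$. Part (b) follows, since $B$ and $B'$ are subspaces of codimension $d$.

For (c) with $G\ne G'$, first let $h$ be a polynomial over $\FF_2$, of degree at
most $d$ and supported in $B\cup B'$. Given $x,y\in B\setminus B'$, there is a
linear form $\lambda$ vanishing on $B'$ with $\lambda(x)=\lambda(y)=1$. The
product $\lambda h$ has degree at most $d+1$, and is supported in
$B\cap\{\lambda=1\}$, which has $2^{k-d-1}$ points. It is therefore zero on all
of this set or one on all of it. Thus $h$ is constant on $B\setminus B'$.
So $h$ or $h+1_B$ is supported in $B'$, and equals $0$ or $1_{B'}$.
The space of such $h$ has dimension two. Vanishing outside $B\cup B'$ is a
system of linear equations with integer coefficients, and its rank over the
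reals is at least its rank modulo 2. The real solution space therefore has
dimension at most two, and is spanned by $G$ and $G'$.

For (d), a linear dependence would give $G''=\beta G+(1-\beta)G'$ with
$\beta\ne0,1$. Evaluating on $B\setminus B'$ and on $B'\setminus B$ gives
$|\beta|=|1-\beta|=1$, which is impossible.
\end{proof}

Put $c=2^{-d-1}$. For $\eta=0$, the next lemma is essentially the
anti-concentration lemma of Amireddy et al.~(2024b, Lemma~4.1.1).
We need it with a tolerance.

\begin{lemma}\label{lem:junta}
There is a bounded $K$ with the following property. If $H\in\cP_d$ satisfies
$|H|\le\eta$ outside a set of at most $(2-c)W$ cells, then $H$ is uniformly
within $Ck^d\eta$ of a member of $\cP_d$ involving at most $K$ coordinates.
\end{lemma}

\begin{proof}
For a set $J$ of coordinates, write $H=\sum_T g_T(x_J)\,x_T$, summed over sets
$T$ disjoint from $J$. We show, for $e=d,d-1,\ldots,0$ in turn, that some $J$ of
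bounded size satisfies
\begin{equation}
|g_T|\le Ck^{d-|T|}\eta\quad\hbox{whenever }|T|>e.
\label{eq:induct}
\end{equation}
The empty $J$ works for $e=d$. The case $e=0$ proves the lemma, as then
$|H-g_\emptyset|\le Ck^d\eta$.

Assume (\ref{eq:induct}) for some $e\ge1$. Put $\xi=k^{d-e}\eta$ and
$\kappa=c2^{-d}/3$, and choose a bounded $M$ with $\rho_e(r)\le\kappa$ for all
$r\ge\kappa M$. Let $U$ be any set of at most $eM$ coordinates outside $J$, and
fix all coordinates outside $U$ at any values. By (\ref{eq:induct}), the
resulting polynomial in $x_U$ has the following properties, for a bounded
$C_1\ge1$. Its terms of degree above $e$ sum to at most $C_1\xi$ in absolute
value, and for $|T|=e$ its coefficient of $x_T$ is within $C_1\xi$ of
$g_T(x_J)$.

Call a set $T$ of size $e$ {\it large} if $|g_T|>5C_1\xi$ for at least a
fraction $2^{1-d}$ of the $x_J$. Suppose there are $M$ disjoint large sets, with
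union $U$. By averaging, for at least a fraction $2^{1-d}-\kappa$ of the $x_J$,
at least $\kappa M$ of these sets have $|g_T(x_J)|>5C_1\xi$. Fix such an $x_J$
and the other coordinates outside $U$. Apply (LO), with $\zeta=2C_1\xi$, to the
terms of degree at most $e$ in $x_U$. It shows that $|H|>C_1\xi\ge\eta$ for at
least a fraction $1-\kappa$ of the $x_U$. Altogether $|H|>\eta$ in a fraction at
least $2^{1-d}-2\kappa>(2-c)2^{-d}$ of the cells, contrary to assumption.

A maximal family of disjoint large sets thus has fewer than $M$ members.
Let $U$ now be its union. A set $T$ of size $e$ avoiding $J\cup U$ is not large,
so $|g_T|\le5C_1\xi$ for more than a fraction $1-2^{1-d}$ of the $x_J$. Since
$g_T$ has degree at most $d-1$, (\ref{eq:weight}) and (F) give $|g_T|\le C\xi$
everywhere. With $J\cup U$ in place of $J$, the new coefficient of $x_T$ is
$\sum_{V\subseteq U}g_{T\cup V}\,x_V$, a sum with a bounded number of terms.
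Hence (\ref{eq:induct}) holds for $e-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}\,{\rm(iii)}]
It suffices to treat a finite family. Write $u\approx v$ for
$|u-v|\le Ck^d\eta$; for functions this is required in every cell, unless
otherwise stated. Finitely many constants occur below, and none depends on the
separation constant of the theorem. We take that constant large enough that
$P(0)\approx P'(0)$ implies $P=P'$ within the family. Say that $P$ {\it misses}
the cells it does not fit, including the null cell. Each member misses at most
$s+1=W-t$ cells. We may assume $d<K\le k$, and put $\theta=2^{-3K}$.

\smallskip
{\it Step 1: a bounded number of reference explanations.}
This step is the usual Johnson-type argument of list decoding. Enlarge the set
missed by $P$ to a set $Z_P$ of exactly $W$ cells. Choose a maximal subfamily of
{\it references} for which these sets pairwise share fewer than $cW$ cells.
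If there are $n$ references, the Cauchy--Schwarz inequality for the sum of their
indicators gives
$$
(n2^{-d})^2\le n2^{-d}+n^2c2^{-d},
$$
so that $n\le2^{d+1}$. By maximality, each $P$ has a reference $Q$ with
$|Z_P\cup Z_Q|\le(2-c)W$. Outside this union $|P-Q|\le2\eta$.
Lemma~\ref{lem:junta} gives $P-Q\approx H_P$, where $H_P\in\cP_d$ depends only
on a set $J_P$ of $K$ coordinates. Listing these in increasing order, we also
regard $H_P$ as a function on $\{0,1\}^K$.

\smallskip
{\it Step 2: all but a bounded number of explanations are thin.}
The coordinates in $J_P$ split the table into $2^K$ blocks, indexed by
$u\in\{0,1\}^K$. Call a block {\it good} for $P$ if $P$ fits at least a fraction
$\theta$ of its cells, and {\it bad} otherwise. If $u$ is good, the number
$y=H_P(u)$ satisfies
\begin{equation}
|f-Q-y|\le C_2k^d\eta\quad\hbox{in at least $\theta2^{k-K}$ cells,}
\label{eq:popular}
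\end{equation}
for a bounded $C_2$. Two solutions $y$ of (\ref{eq:popular}) more than
$2C_2k^d\eta$ apart use disjoint sets of cells. So for each reference $Q$ there
is a list of at most $2^K/\theta$ numbers such that every solution is
$\approx$ one of them. Label $P$ by its reference and, for each $u$, by either
the word `bad' or the position of such a number in the list. The number of
labels is bounded.

Suppose that every polynomial of degree at most $d$ on $\{0,1\}^K$ which
vanishes at the good blocks of $P$ also vanishes at $0$. If $P'$ has the same
label as $P$, then $H_P\approx H_{P'}$ at the good blocks. By (F) the same holds
at $0$, so $P(0)\approx P'(0)$ and $P=P'$. There is therefore at most one such
$P$ per label.

Call the remaining members {\it thin}. For a thin $P$ there is $G_P\in\cP_d$,
depending only on the coordinates in $J_P$, with $G_P(0)=1$ and vanishing on the
good blocks. By (\ref{eq:weight}), the number $z$ of bad blocks is at least
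$2^{K-d}$. On the other hand $P$ misses fewer than $W$ cells, so
$z(1-\theta)<2^{K-d}$. As $z\theta<1$, we get $z=2^{K-d}$. Thus $G_P$ is
minimal, and its support $B_P$ is the union of the bad blocks. We call $G_P$ the
{\it direction} of $P$. Let $A_P$ be the set of cells in $B_P$ which $P$ fits,
and $E_P$ the set of cells outside $B_P$ which it misses. Counting the misses
gives $W-|A_P|+|E_P|\le W-t$, and so
\begin{equation}
t+|E_P|\le|A_P|<\theta W .
\label{eq:thin}
\end{equation}
It remains to show that at most $D/t+4$ members are thin.

\smallskip
{\it Step 3: comparing two thin explanations.}
For thin $P$ and $P'$, we have $|P-P'|\le2\eta$ outside
$B_P\cup B_{P'}\cup E_P\cup E_{P'}$. By Lemma~\ref{lem:minimal}(b) and
(\ref{eq:thin}), this set has at most $(2-2c+2\theta)W\le(2-c)W$ cells.
Lemma~\ref{lem:junta} gives $P-P'\approx H$, with $H\in\cP_d$ involving at most
$K$ coordinates.

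Together, $H$, $G_P$ and $G_{P'}$ involve at most $3K$ coordinates. Each block
defined by these coordinates has at least $\theta2^k>|E_P\cup E_{P'}|$ cells.
Every such block outside $B_P\cup B_{P'}$ therefore contains a cell where
$|P-P'|\le2\eta$. Since $H$ is constant on blocks, $H\approx0$ everywhere
outside $B_P\cup B_{P'}$. Lemma~\ref{lem:minimal}(c) and (F) now give
\begin{equation}
P-P'\approx\beta G_P+\beta'G_{P'}\quad\hbox{for some real }\beta,\beta'.
\label{eq:pair}
\end{equation}

If the two directions are equal, this reads $P-P'\approx\{P(0)-P'(0)\}G_P$.
A cell in $A_P\cap A_{P'}$ would then give $P(0)\approx P'(0)$, since $|G_P|=1$
there. For a fixed direction the sets $A_P$ are therefore disjoint. Each has at
least $t$ cells, taken among the $D$ observed cells of the common support. So
\begin{equation}
\hbox{at most $D/t$ thin members have any given direction.}
\label{eq:oneline}
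\end{equation}

\smallskip
{\it Step 4: the lines have a common point.}
By (\ref{eq:oneline}), we may assume that there are thin $P_1,P_2$ with
different directions $G_1,G_2$. By (\ref{eq:pair}) we have
$P_1-P_2\approx\beta G_1+\beta'G_2$. Put
$Q^*=P_1-\beta G_1\approx P_2+\beta'G_2$. For any thin $P$, comparison with
$P_1$ and with $P_2$ gives
$$
P-Q^*\approx\beta_1G_1+\beta_1'G_P
\quad\hbox{and}\quad
P-Q^*\approx\beta_2G_2+\beta_2'G_P .
$$
If $G_P$ equals $G_1$ or $G_2$, then $P-Q^*$ is $\approx$ a multiple of $G_P$.
Otherwise, subtract the two relations. The three directions are linearly
independent by Lemma~\ref{lem:minimal}(d), and involve at most $3K$ coordinates,
so there are finitely many possible triples up to renumbering. Hence
$\beta_1\approx0$, and the same conclusion holds. Evaluating at $0$ identifies
the multiple. Thus, with $b_P=P(0)-Q^*(0)$ and some $\zeta=Ck^d\eta$,
\begin{equation}
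|P-Q^*-b_PG_P|\le\zeta-\eta\quad\hbox{for every thin }P.
\label{eq:star}
\end{equation}

\smallskip
{\it Step 5: the count.}
We may take the $b_P$ to be pairwise more than $4\zeta$ apart. Discard the
member with $|b_P|\le2\zeta$, if there is one, and let $n$ be the number of thin
members left. Put $V=\{x\ne0\colon|f(x)-Q^*(x)|>\zeta\}$.

If $x\in A_P$, then (\ref{eq:star}) shows that $b_P$ is within $\zeta$ of one of
the two numbers $\pm\{f(x)-Q^*(x)\}$. Hence $A_P\subseteq V$, and no cell
belongs to more than two of the $A_P$. If $x\in V\setminus B_P$, then
(\ref{eq:star}) shows that $P$ misses $x$, so $V\setminus B_P\subseteq E_P$.
With (\ref{eq:thin}) we obtain
\begin{equation}
nt+\sum_P|V\setminus B_P|\le\sum_P|A_P|\le2|V| .
\label{eq:count}
\end{equation}

Among the supports of these $n$ members, let $B$ minimise $|V\setminus B|$.
If at most three members have another support, then $n\le D/t+3$ by
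(\ref{eq:oneline}). Otherwise, let $B'$ minimise $v=|V\setminus B'|$ among the
other supports. The sum on the left of (\ref{eq:count}) is then at least $4v$.
Since $0\in B\cap B'$ and $0\notin V$, Lemma~\ref{lem:minimal}(b) gives
$|V|\le W/2-1+2v$. Thus $nt\le W-2<D$. In both cases $n\le D/t+3$, and restoring
the discarded member completes the proof.
\end{proof}

\section{Confidence sets, and the price of not knowing the cells}
\label{sec:confidence}

Table~\ref{tab:three} shows that an interval computed within the selected model
can be badly misleading. A valid procedure must keep all placements of the
pushes that the data do not reject, as Kang et al.~(2022) do for possibly
invalid instruments. The question is how large the resulting union is.

Fix $0<\alpha<1$ and put $a=\{\log(2^{k+1}/\alpha)\}^{1/2}$. Call a table in
$\Theta(s)$ {\it accepted} if $|\sqrt{N_x}-\sqrt{\nu_x}|\le a$ for all $x\ne0$,
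and let
$$
\cC=\bigl\{R+n\colon n\in\{0,1,\ldots\},\
|\sqrt n-\sqrt{\nu_0}|\le a\hbox{ for some accepted table}\bigr\}.
$$
To discuss optimality, let $\Theta_m(s)$ be the tables in $\Theta(s)$ with all
$2^k$ means in $[m,2m]$. Under Poisson sampling, define
$$
\Lambda_m(s)=\inf_{\cC'}\ \sup_{\nu\in\Theta_m(s)}\E_\nu|\cC'| .
$$
The infimum is over all sets of integers $\cC'$, computed from the observed
counts, with $\Pr_\nu(N\in\cC')\ge1-\alpha$ throughout $\Theta_m(s)$.

\begin{theorem}\label{thm:conf}
In the setting of Theorem~\ref{thm:main}, with $C_d$ enlarged if necessary, the
following holds.
\begin{itemize}
\item[\rm(i)] $\Pr(N\in\cC)\ge1-\alpha$ for every table in $\Theta(s)$, under
multinomial or Poisson sampling.
\item[\rm(ii)] If $s<D$ and every observed count is at least $m\ge4a^2$, the
values of $\log\nu_0$ for the accepted tables lie in at most $D/(D-s)+C_d$
intervals, each of length at most $C_dk^da/\sqrt m$.
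\item[\rm(iii)] Let $m\ge\max(D^2,a^2)$. For $s<D$,
$$
\frac{1-\alpha}{2}\Bigl\lfloor\frac D{D-s}\Bigr\rfloor\sqrt m
\ \le\ \Lambda_m(s)\ \le\ C_d\,k^da\,\frac D{D-s}\sqrt m ,
$$
whereas $\Lambda_m(s)\ge(1-\alpha)m/2$ for $s\ge D$.
\end{itemize}
\end{theorem}

The order $\sqrt m$ is that of the random variation in the null count itself.
The factor $D/(D-s)$ ranges from 1 to $2^{k-d}-1$, and is determined here up to
a factor of order $k^{d+1/2}$, for fixed $d$ and $\alpha$. At $s=D$ the size
jumps to order $m$, which is attainable without using the lists to estimate
$\nu_0$ at all.

\begin{proof}
(i) A binomial or Poisson variable $X$ with mean $\nu$ has
$\E e^{\lambda X}\le\exp\{\nu(e^\lambda-1)\}$ for all real $\lambda$. The
Chernoff bound, with $y\log(y/\nu)-y+\nu\ge(\sqrt y-\sqrt\nu)^2$, gives
$\Pr(|\sqrt X-\sqrt\nu|>a)\le2e^{-a^2}=\alpha2^{-k}$. Sum over all cells,
including the null cell.

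(ii) An accepted table has $|\log\nu_x-\log N_x|\le\eta=4a/\sqrt m$ for $x\ne0$.
Its baseline is therefore an $(s,\eta)$-explanation of the log-counts.
Choose a maximal family of such baselines, separated as in
Theorem~\ref{thm:main}(iii), and centre an interval at each of their
intercepts.

(iii) For the upper bound, use $\cC$ with the accepted tables restricted to
$\Theta_m(s)$. Its coverage follows as in (i). Any two of these tables have
$|\log\nu_x-\log\nu_x'|\le4a/\sqrt m$ for $x\ne0$. Apply
Theorem~\ref{thm:main}(iii), taking for $f$ the log-means of one of them; if
there is none, the set is empty. Since $\nu_0\le2m$, the possible values of
$\sqrt{\nu_0}$ lie in at most $D/t+C_d$ intervals of length $Ck^da$. The same is
then true of the possible values of $\sqrt n$, and these are at most
$\sqrt{2m}+a\le3\sqrt m$. Each interval thus contributes at most
$Ck^da\sqrt m$ integers $n$. As $D/t\ge1$, the bound follows.

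For the lower bound with $s<D$, use (\ref{eq:pencil}) with $P_0=\log m$, and
choose the $b_j$ so that the null means are $\mu_j=m+j\sqrt m$, for
$j=1,\ldots,\ell$. Since $\ell\le D\le\sqrt m$, these $\ell$ rivals belong to
$\Theta_m(s)$. They give the same distribution to the observed counts, and $N_0$
is independent of these counts. Let $\pi(n;\mu)$ denote the Poisson
probabilities. Adding the $\ell$ coverage requirements gives
$$
(1-\alpha)\ell\le\E\sum_{n\ge0\colon R+n\in\cC'}\ \sum_j\pi(n;\mu_j).
$$
As a function of $\mu$, $\pi(n;\mu)$ is a unimodal density, bounded by
$\mu^{-1/2}$. The largest term of the inner sum is thus at most $1/\sqrt m$.
Each other term is at most the average of the density over the adjacent grid
interval, in the direction of the largest term, so together they contribute at
most $1/\sqrt m$. Hence $(1-\alpha)\ell\le2\,\E|\cC'|/\sqrt m$. For $s\ge D$,
take all observed means equal to $m$, and argue in the same way with
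$j=0,\ldots,\lfloor\sqrt m\rfloor$.
\end{proof}

\section{Exact ties, and the Guatemala lists again}
\label{sec:ties}

The theorems above concern the worst case. There is also a simple check for a
given placement of the pushes, valid for any $s$. Let $S$ be a set of $s$ pushed
cells, and $\Gamma$ the set of other observed cells. Assume that the values on
$\Gamma$ determine $P\in\cM$. Call $u\in\Gamma$ {\it loose} if some
$G_u\in\cM$ equals 1 at $u$ and 0 on the rest of $\Gamma$. In regression terms,
a loose cell is an unpushed cell with leverage one.

\begin{proposition}\label{prop:ties}
Assume in addition that $d\le k-2$.
\begin{itemize}
\item[\rm(a)] If $u$ is loose, there is a $v\in S$ with $G_u(v)\ne0$. For every
such $v$, pushing $u$ instead of $v$ gives exactly the same model for the
observed means, and adds $G_u(0)\log\gamma_v/G_u(v)$ to $\log\nu_0$.
\item[\rm(b)] For almost all push factors on $S$, the table {\rm(\ref{eq:push})}
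shares its value of $\nu_0$ with all its rivals in $\Theta(s)$ if and only if
$G_u(0)=0$ for every loose $u$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) The support of $G_u$ lies in $S\cup\{0,u\}$ and has at least $W\ge4$ cells,
so $v$ exists. Adding $\{\log\gamma_v/G_u(v)\}G_u$ to the baseline removes the
push at $v$, and changes nothing on $\Gamma\setminus\{u\}$. Conversely, a push
at $u$ can be removed by adding a multiple of $G_u$.

(b) Necessity follows from (a). For sufficiency, call a vector $(c_x)$ on the
observed cells a relation if $\sum c_xQ(x)=0$ for all $Q\in\cM$. Let $P'$ be the
baseline of a rival and $\Gamma'$ its set of unpushed observed cells, so that
$|\Gamma'|\ge|\Gamma|$. Every relation supported in $\Gamma'$ annihilates
$\log\nu$, and hence satisfies $\sum_{v\in S}c_v\log\gamma_v=0$. There are
finitely many possible $\Gamma'$. Outside a null set of push factors, all these
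relations must therefore vanish on $S$, and so be supported in $\Gamma$.

They form a space of dimension at least
$|\Gamma'|-\dim\cM\ge|\Gamma|-\dim\cM$. The right side is the dimension of the
space of all relations supported in $\Gamma$, so the two spaces coincide.
Each cell of $\Gamma$ that is not loose occurs in such a relation, and therefore
lies in $\Gamma'$. Thus $P'-P$ vanishes on these cells, and is a linear
combination of the $G_u$. It follows that $P'(0)=P(0)$.
\end{proof}

With $S=\{001,111\}$ for Guatemala, cell 110 is loose, with
$G_{110}=x_1+x_2-1$. The warning sign is visible in Hjort's Table~1, where this
unpushed cell has a residual of essentially zero. The two exchanges in
Proposition~\ref{prop:ties}(a) multiply the estimate $\widehat\nu_0=\hbox{79,517}$
by $\widehat\gamma_{001}$ and divide it by $\widehat\gamma_{111}$, giving
146,866 and 34,315. These are the other two rows of Table~\ref{tab:three}.

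Hjort uses the full multinomial likelihood, which explains the small difference
between 127,314 and 127,320. That likelihood does not resolve the tie.
Its extra binomial factor for $R$ contributes approximately
$-\frac12\log(2\pi R\,\widehat\nu_0/\widehat N)$ to the maximised log-likelihood.
This varies by about 0.3 across the three models, and the variation would not
grow with more data. A choice between them has to rest on knowledge of how the
lists were compiled. Note also that 6.91 is a large Pearson statistic for the
single restriction (\ref{eq:circuit}), with a p-value near 0.01. The two-push
assumption is itself open to doubt, and none of the three figures is put forward
here as the number killed.

\section{Concluding remarks}
\label{sec:conclusion}

{\it The additive constant.}
The proof gives a very large $C_d$, so the upper bound is informative only for
many lists; small tables can be handled by enumeration. The constant cannot be
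dropped. For $k=6$ and $d=1$, consider the baselines $0$, $1-x_3$ and
$x_1+x_2-1$, which have different intercepts. At least two of them agree in
every cell with $(x_1,x_2,x_3)\ne(0,0,0)$; let $f$ be the common value there.
In the remaining seven observed cells, let $f$ be $1$ three times, $-1$ three
times, and $0$ once. The baselines need 14, 20 and 20 pushes, so that
$L(20)\ge3>31/11$. The best value of $C_d$ remains to be found.

\smallskip
{\it Typical and worst cases.}
For $s\le D-2$ there are no loose cells, by (\ref{eq:weight}). Exact ambiguity
then requires special relations among the push factors. Such relations can be
natural, since an omitted interaction pushes many cells by the same factor.
A confidence set valid over the whole class must allow for them in any case,
as Theorem~\ref{thm:conf}(iii) shows.

\smallskip
{\it The null cell.}
All the results assume $\gamma_0=1$. No data can check this, and a free push at
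the null cell leaves $N$ undetermined. What has been removed is the need to know
which of the observed cells follow the baseline.

\smallskip
{\it Sparse tables and computation.}
The coverage of $\cC$ holds however small the counts are, but the size bounds
need all observed cells to be reasonably full. The polynomial factor in
Theorem~\ref{thm:conf}(iii) is probably not the best possible, and I have not
addressed how to compute $\cC$ without running through the placements of the
pushes.

\section*{References}

\begin{small}
\parindent0pt
\parskip3pt

Aleshin-Guendel, S., Sadinle, M., and Wakefield, J. (2024).
The central role of the identifying assumption in population size estimation.
{\it Biometrics}, {\bf 80}. arXiv:2101.09304.

Amireddy, P., Behera, A.R., Paraashar, M., Srinivasan, S., and Sudan, M. (2024a).
Local correction of linear functions over the Boolean cube.
{\it Proceedings of the 56th ACM Symposium on Theory of Computing}.
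arXiv:2403.20305.

Amireddy, P., Behera, A.R., Paraashar, M., Srinivasan, S., and Sudan, M. (2024b).
Low degree local correction over the Boolean cube. arXiv:2411.07374.

Fienberg, S.E. (1972).
The multiple recapture census for closed populations and incomplete $2^k$
contingency tables. {\it Biometrika}, {\bf 59}, 591--603.

Gopalan, P., Klivans, A.R., and Zuckerman, D. (2008).
List-decoding Reed--Muller codes over small fields.
{\it Proceedings of the 40th ACM Symposium on Theory of Computing}, 265--274.

Hjort, N.L. (2026).
Counting the uncounted: How many were killed in Guatemala, 1978--1995?
arXiv:2606.06571.

Kang, H., Lee, Y., Cai, T.T., and Small, D.S. (2022).
Two robust tools for inference about causal effects with invalid instruments.
{\it Biometrics}, {\bf 78}, 24--34.

Link, W.A. (2003).
Nonidentifiability of population size from capture-recapture data with
heterogeneous detection probabilities. {\it Biometrics}, {\bf 59}, 1123--1130.

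MacWilliams, F.J.~and Sloane, N.J.A. (1977).
{\it The Theory of Error-Correcting Codes.} Amsterdam: North-Holland.

Meka, R., Nguyen, O., and Vu, V. (2016).
Anti-concentration for polynomials of independent random variables.
{\it Theory of Computing}, {\bf 12}, article 11.

Rapallo, F. (2012).
Outliers and patterns of outliers in contingency tables with algebraic
statistics. {\it Scandinavian Journal of Statistics}, {\bf 39}, 784--797.

Sun, J., Van Baelen, L., Plettinckx, E., and Crawford, F.W. (2022).
Dependence-robust confidence intervals for capture-recapture surveys.
{\it Journal of Survey Statistics and Methodology}, {\bf 10}. arXiv:2008.00127.

\end{small}

\end{document}
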